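# A SHORT PROOF OF THE REGRET LOWER BOUND FOR FACTORED MDPS WITH ENDOGENOUS AND EXOGENOUS FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the regret lower bound of Anonymous (2027) for factored MDPs in which the action affects some factors and not others. The bound has an endogenous term, proportional to $\sqrt{|\mathcal A|}$, and an exogenous term with no dependence on the number of actions. The original proof runs a clocked instance with a sliding window, perturbs it to make it communicating, bounds the tails of its visit counts, and analyzes the two terms separately. We use coins that share one random context and are switched on by independent gates. Every round then poses a fresh guessing problem, and one application of Pinsker's inequality gives both terms. The theorem follows on its full parameter range, with parent scopes of size at most $m+1$, better constants, and a bias span of at most $5/4$.

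## 1 INTRODUCTION

In a **factored MDP** each component of the state is drawn given a few parent components, and regret can be bounded by the sizes of these local tables (Osband & Van Roy, 2014). A factor is *exogenous* when it evolves out of reach of the action, and *endogenous* otherwise. The main theorem of Anonymous (2027), their Theorem 2, shows that both kinds are costly to learn. With $d_{\rm endo}$ and $d_{\rm exo}$ parametrizing the numbers of factors, $W$ their size and $m$ the size of their scopes, every learner can be forced to incur regret
$$\Omega\Big(\sqrt{d_{\rm endo}W^m|\mathcal A|T}+\sqrt{d_{\rm exo}W^mT}\Big).$$

Theirs is the only proof of this bound that we know. Like that of Rosenberg & Mansour (2021) for ordinary factored MDPs, it hides a small decision problem at each pair of a factor and a parent value. Much of the work goes into presenting these problems one at a time. Location bits open a window of parent values, and a clock holds the window until the reward is paid. Many states are then unreachable, so noise is added, and the rounds that it corrupts must be tracked.

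The problems need not be presented one at a time. We let each factor be switched on by its own independent gate, allow several gates to be open together, and pay only the first. A factor reports $0$ when its gate was closed, so the next state shows which factor to pay. Nothing has to be held, and every state is reachable in two steps. Because the gates are redrawn at each round, a standard testing argument (Auer et al., 2002; Rigollet & Zeevi, 2010) applies round by round. We give that argument in full.

**Contributions.** (1) A hard instance without a clock, location bits, a window or added noise. (2) A self-contained proof of the whole theorem from one claim, which covers both kinds of factor and needs only the expectation of a visit count.

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(h)=\max h-\min h$. The only result we import is Pinsker's inequality (Tsybakov, 2009, Lemma 2.5), in the following form. For distributions $\mathbb P,\mathbb Q$ on a finite set and a function $f$ with values in $[0,1]$,
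$$\mathbb E_{\mathbb P}f\le \mathbb E_{\mathbb Q}f+\sqrt{\tfrac12\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)},\qquad \mathrm{KL}(\mathbb Q\,\|\,\mathbb P):=\mathbb E_{\mathbb Q}\log\frac{\mathbb Q}{\mathbb P}.\tag{1}$$

An MDP $M$ has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$ and a deterministic reward $r:\mathcal S\times\mathcal A\to[0,1]$. In round $t$ the learner sees $s^t$, plays $a^t$ and earns $r^t=r(s^t,a^t)$, after which $s^{t+1}\sim P(\cdot\mid s^t,a^t)$. The *diameter* is the largest, over pairs of states, of the least expected time in which a policy leads from one to the other. The MDP is *communicating* if its diameter is finite. Its optimal long-run average reward $\lambda^\star$ is then the same from every state, and the *regret* is $\mathrm{Reg}_T(M)=\sum_{t\le T}(\lambda^\star-r^t)$. A *bias function* is a solution $h$ of
$$\lambda+h(s)=\max_a\big\{r(s,a)+\mathbb E[h(s')\mid s,a]\big\}\qquad(s\in\mathcal S)\tag{2}$$
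for a constant $\lambda$, which is then $\lambda^\star$.

**Factored MDPs.** The MDP is *factored* if $\mathcal S=\prod_i\mathcal S_i$ and $P(s'\mid s,a)=\prod_iP_i(s'[i]\mid s[Z_i],a)$. The index set $Z_i$ is the *parent scope* of factor $i$, and $|\mathcal S_i|$ is its *size*.

## 3 PROBLEM SETTING

We work in the model of Anonymous (2027, §3).

**Definition 1** (Exogenous structure). *A factored MDP whose factors are divided into endogenous and exogenous ones has* exogenous structure *if the kernel of each exogenous factor ignores the action and has only exogenous parents.*

The reward is an arbitrary function of the whole state and the action. The learner knows the reward, the scopes and the division of the factors, but not the kernel. It may randomize and may know $T$.

## 4 LOWER BOUND

**Theorem 1** (Regret lower bound). *Let $d_{\rm endo}\ge1$, $m\ge1$, $d_{\rm exo}\ge2m$, $W\ge2$, $|\mathcal A|\ge2$, $d=d_{\rm endo}+d_{\rm exo}$ and $T\ge|\mathcal A|\,d\,W^m$. For every learning algorithm there is a communicating factored MDP $M$ with exogenous structure, and a starting state, such that*
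$$\mathbb E[\mathrm{Reg}_T(M)]\ \ge\ \frac1{128}\Big(\sqrt{d_{\rm endo}W^m|\mathcal A|T}+\sqrt{d_{\rm exo}W^mT}\Big).\tag{3}$$
*The MDP has $2d+\lceil\log_2d\rceil+3$ factors, exactly $d_{\rm endo}+1$ of them endogenous. Each has size at most $\max\{W,3\}$ and at most $m+1$ parents. Moreover, $M$ has a bias function of span at most $5/4$.*

This contains Theorem 2 of Anonymous (2027). That theorem has the same factor counts, allows size $W+1$ and $1+\max\{m,\lceil\log_2d\rceil+2\}$ parents, and assumes $T\ge c|\mathcal A|dW^m$ for a universal constant $c$.

The two terms have one source. At each context a coin hides one of $K$ labels, and a toss with bias $\varepsilon$ gives evidence of order $\varepsilon^2$ *summed over all the labels*. An endogenous coin has $K=|\mathcal A|$, and a toss tests only the action played. An exogenous coin has $K=2$, and a toss tests both labels. If each coin and context is expected to occur $N$ times, a bias of order $\sqrt{K/N}$ therefore stays hidden, and the learner loses a constant fraction of it per round. Appendix A contains the proof.

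## 5 CONCLUSION

Independent gates and a reward that reads the first tossed coin reduce both terms of the lower bound to a single guessing problem. As in the original theorem, the bound does not grow with the diameter, so it does not settle the prefactor in the known upper bounds.

## AI USE STATEMENT

The proof and the text were produced by an AI system. The proof has not been checked by a proof assistant.

## A PROOF OF THEOREM 1 (LOWER BOUND)

### A.1 Comparison with the original proof

The table compares the proof below with Appendix E of Anonymous (2027).

| | Original | Here |
|---|---|---|
| Unit of time | two-step blocks, with a clock | single rounds |
| Choice of the paid factor | location bits and a sliding window | first open gate |
| Reachability | added noise, corrupted blocks tracked | holds as built |
| Visit counts | Paley–Zygmund, Markov and union bounds | one expectation |
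| Testing arguments | one per kind of factor | one |
| Horizon constant $c$ | $2^{36}$ | $1$ |
| Leading constant | $3\cdot2^{-18}$ | $2^{-7}$ |

**Remark 1** (The role of the span). *The original statement does not restrict the bias span, and read literally it can be met without any learning. Take an exogenous bit that starts at $0$, flips with probability $1/(4T)$ and equals the reward. Every learner has expected regret at least $T/4$, while each root in (3) is at most $T$. Neither the original proof nor ours uses such a device. The last sentence of Theorem 1 excludes it: by telescoping (2), a learner that knew the kernel could keep its expected regret at most $5/4$.*

### A.2 Full proof

*Proof.* We build a family of instances, express the reward through guesses of hidden labels, bound the chance of a correct guess, and sum over rounds.

**The instance.** There are $n=d-m$ *coins*. The first $d_{\rm endo}$ are endogenous and the other $d_{\rm exo}-m$ are exogenous. Fix a surjection $\sigma:\mathcal A\to\{\pm1\}$. A state consists of a *context* $x\in[W]^m$, *gates* $z\in\{0,1\}^n$, coin values $y\in\{-1,0,1\}^n$ and a *bet* $\beta\in\{\pm1\}$. Each coordinate is a factor. To reach the stated number of factors, append $m+\lceil\log_2d\rceil+2$ exogenous fair bits, redrawn at every round and read by nothing.

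Coin $j$ has the following data.

| | class size $n_j$ | labels $\Theta_j$ | guess $g_j(a)$ | signal $\varphi_j(k,a)$ | payoff $u_j(s)$ |
|---|---|---|---|---|---|
| endogenous | $d_{\rm endo}$ | $\mathcal A$ | $a$ | $\mathbb 1\{a=k\}$ | $y_j$ |
| exogenous | $d_{\rm exo}-m$ | $\{\pm1\}$ | $\sigma(a)$ | $k$ | $\beta y_j$ |

In both rows $\sum_{k\in\Theta_j}\varphi_j(k,a)^2\le2$ for every action $a$. Put
$$K_j=|\Theta_j|,\qquad p_j=\frac1{4n_j},\qquad \varepsilon_j=\frac12\sqrt{\frac{K_jn_jW^m}{T}}.\tag{4}$$
Then $\sum_jp_j=\frac12$, and $\varepsilon_j\le\frac12$ because $T\ge|\mathcal A|dW^m$.

The instance $M_\theta$ has a hidden label $\theta_{j,v}\in\Theta_j$ for every coin $j$ and context $v\in[W]^m$. Given $(s,a)$, the factors of $s'$ are drawn independently by rules (i)–(iii), and the reward is given by (iv).

(i) *Context and gates.* The context $x'$ is uniform, and gate $j$ is *open*, $z'_j=1$, with probability $p_j$.

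(ii) *Bet.* $\beta'=\sigma(a)$.

(iii) *Coins.* If $z_j=0$ then $y'_j=0$. If $z_j=1$ then $y'_j$ is a random sign with mean $\varepsilon_j\varphi_j(\theta_{j,x},a)$.

(iv) *Reward.* $r(s)=\frac12(1+u_j(s))$ for the least $j$ with $y_j\ne0$, and $r(s)=\frac12$ if $y=0$.

The interaction starts at a fixed state with $y=0$ and $z=0$.

The instance has the required form. It has $m+2n+1=2d-m+1$ factors before padding and $2d+\lceil\log_2d\rceil+3$ after. The action enters only the bet and the $d_{\rm endo}$ endogenous coins. Coin $j$ has the $m+1$ exogenous parents $x,z_j$, and the other factors have none. The scopes and the reward do not depend on $\theta$.

To reach a state $s''$, keep playing an action with $\sigma(a)=\beta''$. From any state, with positive probability, one step opens exactly the gates $j$ with $y''_j\ne0$ and the next step lands on $s''$. Hence $M_\theta$ is communicating.

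**Rewards and guesses.** Let $J(s)$ be the first open gate of $s$, with $J(s)=0$ if none is open, and put $\varepsilon_0=0$. In every round $t\ge2$, whatever the labels and the learner,
$$q_j:=\Pr(J(s^t)=j)=p_j\prod_{i<j}(1-p_i)\ \ge\ p_j\Big(1-\sum_ip_i\Big)=\frac{p_j}2\qquad(j\in[n]).\tag{5}$$
The nonzero coins of $s'$ are the open gates of $s$, so the coin paid at $s'$ is $j=J(s)$. By the table, its payoff has mean $\varepsilon_j$ if $g_j(a)=\theta_{j,x}$, and mean $0$ or $-\varepsilon_j$ otherwise. Thus
$$\mathbb E[r(s')\mid s,a]\ \le\ \frac12+\frac12\sum_{j=1}^n\varepsilon_j\,\mathbb 1\{J(s)=j,\ g_j(a)=\theta_{j,x}\},\tag{6}$$
with equality if the guess is correct or no gate is open. Each $g_j$ is onto, so some stationary policy always guesses correctly, and
$$\lambda^\star\ge\frac12+\gamma,\qquad\gamma:=\frac12\sum_{j=1}^nq_j\varepsilon_j.\tag{7}$$
Also $\max_a\mathbb E[r(s')\mid s,a]=\frac12+\frac12\varepsilon_{J(s)}$ and $\mathbb E[\frac12\varepsilon_{J(s')}\mid s,a]=\gamma$. So $h(s)=r(s)+\frac12\varepsilon_{J(s)}$ solves (2) with $\lambda=\frac12+\gamma$, and it takes values in $[0,\frac54]$.

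**One guess.** Fix a round $2\le t<T$, a coin $j$, a context $v$, and all labels other than $\theta_{j,v}$. Let $\mathbb P_k$ be the law of $(s^1,a^1,\dots,s^T)$ when $\theta_{j,v}=k$. Let $C=\{J(s^t)=j,\ x^t=v\}$, an event of probability $q_jW^{-m}$ under every $\mathbb P_k$.

**Claim 1.** $\displaystyle\ \frac1{K_j}\sum_{k\in\Theta_j}\mathbb P_k\big(g_j(a^t)=k\mid C\big)\le\frac34.$

*Proof.* Let $\mathbb Q$ be the law of the trajectory when the sign of coin $j$ is made fair at context $v$ and nothing else is changed. Put
$$\mu_k^\tau=\varepsilon_j\,\varphi_j(k,a^\tau)\,\mathbb 1\{z_j^\tau=1,\ x^\tau=v\}.$$
The two laws have the same support. In their ratio, the learner's action probabilities and all other transition probabilities cancel, so $\mathbb P_k/\mathbb Q=\prod_{\tau<T}(1+\mu_k^\tau y_j^{\tau+1})$. Therefore
$$\begin{aligned}
\frac1{K_j}\sum_k\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_k)
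&\overset{(a)}=\frac1{K_j}\sum_k\sum_{\tau<T}\mathbb E_{\mathbb Q}\Big[-\tfrac12\log\big(1-(\mu_k^\tau)^2\big)\Big]\\
&\overset{(b)}\le\frac1{K_j}\sum_{\tau<T}\mathbb E_{\mathbb Q}\sum_k(\mu_k^\tau)^2
\ \overset{(c)}\le\ \frac{2\varepsilon_j^2\,Tp_j}{K_jW^m}=\frac18.
\end{aligned}\tag{8}$$
Step (a) holds because under $\mathbb Q$, given the trajectory through $a^\tau$, the value $y_j^{\tau+1}$ is a fair sign whenever $\mu_k^\tau\ne0$. Step (b) is $-\log(1-w)\le2w$ on $[0,\frac14]$. Step (c) uses $\sum_k\varphi_j(k,a)^2\le2$ and $\mathbb Q(z_j^\tau=1,\,x^\tau=v)\le p_jW^{-m}$. The last equality is (4).

Let $H$ be the trajectory through $s^t$ with the coordinates $(x^t,z^t)$ deleted. By rule (i), these coordinates are independent of $H$, and their law is the same under $\mathbb Q$ and every $\mathbb P_k$. So conditioning on $C$ does not change the law of $H$, and
$$f_k(H):=\Pr\big(g_j(a^t)=k\mid H,\,C\big)$$
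is one and the same function under all these laws, determined by the algorithm and rule (i). It satisfies $f_k\ge0$ and $\sum_kf_k=1$. By (1), the concavity of the square root, and (8),
$$\frac1{K_j}\sum_k\mathbb P_k\big(g_j(a^t)=k\mid C\big)=\frac1{K_j}\sum_k\mathbb E_{\mathbb P_k}f_k\le\frac1{K_j}\sum_k\mathbb E_{\mathbb Q}f_k+\sqrt{\frac1{16}}=\frac1{K_j}+\frac14\le\frac34.\qquad\square$$

**Summing over rounds.** Draw the labels independently and uniformly, and include them in the expectation. For $2\le t<T$, split (6) according to the value $v$ of $x^t$, and apply Claim 1 to each pair $(j,v)$ conditionally on the other labels. This gives
$$\mathbb E[r^{t+1}]\le\frac12+\frac12\sum_{j,v}\varepsilon_j\cdot\frac34\,q_jW^{-m}=\frac12+\frac34\gamma.$$
The starting state gives $r^1=r^2=\frac12$, so the same bound holds in all $T$ rounds. By (7), (5) and (4), in that order,
$$\mathbb E[\mathrm{Reg}_T(M_\theta)]\ \ge\ \frac{T\gamma}4\ \ge\ \frac T{16}\sum_{j=1}^np_j\varepsilon_j\ =\ \frac1{128}\Big(\sqrt{d_{\rm endo}W^m|\mathcal A|T}+\sqrt{2(d_{\rm exo}-m)W^mT}\Big).$$
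Since $d_{\rm exo}\ge2m$, we have $2(d_{\rm exo}-m)\ge d_{\rm exo}$. Some $\theta$ has expected regret at least this average, and $M=M_\theta$ satisfies (3). $\square$

## B RELATED WORK IN DETAIL

**Factored MDPs.** Xu & Tewari (2020) obtain a lower bound from a product of independent MDPs. The episodic bounds of Tian et al. (2020) and Chen et al. (2021) are a maximum and an average of per-factor terms, and so do not grow with the number of factors. Rosenberg & Mansour (2021) prove $\Omega(\sqrt{(d/\log d)W^m|\mathcal A|T})$, and the idea of placing one bandit at each factor and parent value is theirs. Their rewards are averages of functions with small scopes. The model of §3 has no such restriction and our reward reads all the coins, so Theorem 1 does not subsume their result.

**MDPs with exogenous information.** The two-term bound is due to Anonymous (2027). We keep their two kinds of biased coin and their bet factor. Our changes are the gates, the shared context, the rule that pays the first nonzero coin, and the common analysis of the two kinds. Maran et al. (2026, Theorem 4) also use bets on biased signs. They prove a lower bound of order the square root of the number of exogenous states times the number of episodes, in a tabular model with known endogenous dynamics. It has no endogenous term and no constraint on scopes.

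**Bandit lower bounds.** Claim 1 combines two known ideas. The comparison with a fair instance, with the divergence averaged over the hidden arm, comes from Auer et al. (2002). Agarwal et al. (2012) use it with an independent hidden arm at each context. Treating each round as a test at a fresh context, which avoids tail bounds on visit counts, follows the proof of Theorem 4.1 in Rigollet & Zeevi (2010).
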